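\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf\Large Sparse Gaussian Precision Matrices under Structural Zeros:
Two Sharp Thresholds When the Variances Are Unrestricted}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kaul, Davidov and Peddada (2016) estimate a sparse $d\times d$ Gaussian precision
matrix from $n$ observations with structural zeros. They obtain the entrywise rate
$\sqrt{\log d/n}$ when each pair of components is present with probability at least
$\delta>0$. Their proof also uses a bound on the variances, and we determine the
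cost of removing it. Let each row of the precision matrix have bounded $\ell_1$ norm
and at most $s$ nonzero entries, and put $\tau=s(1-\delta)$. Assume that $s\ge4$,
$d\ge s^6$ and $n$ is at least a large multiple of $s\log d$, and take the worst case
over the distribution of the zeros. For fixed $s$ and $\delta$, the minimax entrywise
error is of order $(\log d/n)^{1/2}$ if $\tau<3/2$, of order $(\log d/n)^{1/4}$ if
$3/2\le\tau<2$, and of constant order if $\tau\ge2$. For fixed $\tau\in(3/2,2)$ the
minimax rate is the square root of the complete data rate, uniformly in $s$. If a
variance bound is imposed, then for fixed $s$ and $\tau\ge2$ the error bound of the
original estimator has the optimal dependence on it.
\end{abstract}

\noindent{\bf Keywords:} Structural zeros, Precision matrix, Minimax lower bound,
Sparsity, Missing data.

\section{Introduction}

A microbial taxon may be absent from a specimen for biological reasons, and the
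presence of one taxon may exclude another. In microbiome data it can therefore happen
that every pair of taxa is often seen together, while some larger groups are never
seen together. We study how this limits the estimation of the precision matrix
$\Omega=\Sigma^{-1}$, which describes the conditional dependence among the taxa.

Kaul, Davidov and Peddada (2016), henceforth KDP, proposed a model for such
structural zeros. The taxa present in a specimen are jointly Gaussian, and the only
requirement on the zeros is that each pair of taxa be present with probability
bounded away from zero. They apply the $\ell_1$ minimization method of Cai, Liu and
Luo (2011) to the matrix of pairwise sample covariances and obtain the entrywise rate
$\sqrt{\log d/n}$. Related results for missing data are given by Kolar and Xing
(2012), Loh and Wainwright (2012), Cai and Zhang (2016), Park, Wang and Lim (2021)
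and Zheng and Allen (2022). All of these error bounds depend on the variances or on
the spectrum of $\Sigma$. In KDP the dependence is implicit: their Theorem 3.2
restricts only $\Omega$, but it rests on their Lemma 3.1, which assumes bounded
variances. A bound on $\Omega$ gives no bound on $\Sigma$ when the variables are
nearly collinear.

For complete data there is reason to expect that no such assumption is needed. Ren,
Sun, Zhang and Zhou (2015) showed that, with $s$ nonzero entries per row and a
spectrum bounded away from zero and infinity, the optimal entrywise rate is
\begin{equation}\label{rho}
\rho=\sqrt{\frac{\log d}{n}}+\frac{s\log d}{n}.
\end{equation}
Misra, Vuffray and Lokhov (2020) recover the graph of $\Omega$ from
$O(\kappa^{-2}s\log d)$ complete observations with no condition on the spectrum,
where $\kappa$ is the smallest absolute value of a nonzero partial correlation. For a
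second procedure, which selects neighborhoods by residual variance alone, their upper
bound has $\kappa^{-4}$ in place of $\kappa^{-2}$. For incomplete data, the closest
lower bounds that we know are those of Wang, Wang, Balakrishnan and Singh (2019) for
regression with independently missing covariates. Their bounds grow with the signal
strength, up to a limit set by the frequency of observations that are complete on the
support. The exponent of $n$ there remains parametric for large $n$.

In this paper we find the minimax entrywise rate in the model of KDP, for exactly
sparse $\Omega$ and unrestricted variances. If each pair is present with probability
at least $\delta$, the answer is governed by $\tau=s(1-\delta)$. For fixed $s\ge4$,
with $d\ge s^6$ and $n/\log d$ large, the rate of KDP can be attained without a
variance bound if and only if $\tau<3/2$. Uniformly consistent estimation is possible
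if and only if $\tau<2$. Between these thresholds the optimal rate is
$(\log d/n)^{1/4}$. For example, if each taxon has at most three neighbors, the
thresholds are $\delta=5/8$ and $\delta=1/2$.

We also let $s$ grow, subject to $d\ge s^6$ and $n\gtrsim s\log d$. The minimax rate
is then $\rho$ for fixed $\tau<1$, which includes complete data, and $\sqrt\rho$ for
fixed $\tau\in(3/2,2)$. For $1\le\tau\le3/2$ we do not determine the dependence on
$s$: our bounds there agree only up to a factor of at most order $\sqrt s$.

\section{Notations and Framework}

For a matrix $B$, let $\|B\|_\infty=\max_{l,m}|b_{lm}|$ and
$\|B\|_{L_1}=\max_l\sum_m|b_{lm}|$, and let $B_{SS}$ be the principal submatrix on the
index set $S$. We write $[d]=\{1,\dots,d\}$, and $\mathbf 1$ for a vector of ones.
Unless stated otherwise, the constants $c_0,c_1$ and those hidden in $\lesssim$ and
$\asymp$ depend only on $\tau$.

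The $n$ subjects are independent. Subject $i$ has a random nonempty set
$A_i\subseteq[d]$ of present components, called its pattern. The law of $A_i$ may vary
with $i$, for instance through covariates. We observe $A_i$ and a vector $X_{i,A_i}$
such that
\begin{equation}\label{model}
X_{i,A_i}\mid A_i\ \sim\ N(\mu_{A_i},\Sigma_{A_iA_i}).
\end{equation}
For $S\subseteq[d]$, let $n(S)=\{i:S\subseteq A_i\}$. We make two assumptions.

\begin{description}
\item[(A1)] $\frac1n\sum_{i=1}^nP(l,m\in A_i)\ge\delta$ for all $l,m\in[d]$, where
$0<\delta\le1$.
\item[(A2)] $\Omega=\Sigma^{-1}$ belongs to the class $\cU(s,K)$ of positive definite
matrices with $\|\Omega\|_{L_1}\le K$ and at most $s$ nonzero entries in each row,
counting the diagonal.
\end{description}

Condition (A1) is that of KDP, written with a non-strict inequality. Condition (A2) is
the exactly sparse case of their class of precision matrices. We read the norm in that
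class as $\|\cdot\|_{L_1}$, as in Cai, Liu and Luo (2011), where the class originates.
Throughout,
\[
\tau=s(1-\delta).
\]

The minimax error $\cR$ is the infimum of all $t$ for which some estimator, possibly
randomized, satisfies
\[
P\big(\|\hat\Omega-\Omega\|_\infty>t\big)\le\tfrac14
\]
for every $\mu$, every $\Omega\in\cU(s,K)$ and all pattern laws obeying (A1).

\section{Estimation of the Precision Matrix}

Our main result is the following. Recall $\rho$ from (\ref{rho}).

\begin{thm}\label{main}
Let $s\ge4$, $d\ge s^6$ and $n\ge c_0s\log d$, with $c_0$ sufficiently large. Then
\[
\begin{array}{cl}
\cR\asymp K\rho & \text{if }\ 0\le\tau<1,\\[3pt]
K\rho\lesssim\cR\lesssim K\sqrt{s\log d/n} & \text{if }\ 1\le\tau<3/2,\\[3pt]
K(\log d/n)^{1/4}\lesssim\cR\lesssim K\sqrt\rho & \text{if }\ \tau=3/2,\\[3pt]
\cR\asymp K\sqrt\rho & \text{if }\ 3/2<\tau<2,\\[3pt]
\cR\asymp K & \text{if }\ \tau\ge2.
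\end{array}
\]
In particular, with constants depending on $s$ and $\delta$,
\[
\frac{\cR}{K}\asymp
\begin{cases}
(\log d/n)^{1/2}, & \delta>1-\frac{3}{2s},\\[2pt]
(\log d/n)^{1/4}, & 1-\frac2s<\delta\le1-\frac3{2s},\\[2pt]
1, & \delta\le1-\frac2s.
\end{cases}
\]
\end{thm}

The zero estimator gives $\cR\le K$. The other assertions follow from Theorems
\ref{upper} and \ref{lower} below. All proofs are in the Appendix.

Both thresholds come from a counting argument. For $\tau<2$ put
\[
\theta=1-\tau/2,\qquad k_0=\lfloor1/\theta\rfloor+1,\qquad
\gamma=(k_0\theta-1)/k_0^2>0 .
\]
Call $U\subseteq[d]$ \emph{frequent} if $|n(U)|\ge\gamma n$. Call two sets of size at
most $s$ \emph{linked} if their union is frequent.

\begin{lem}\label{link}
Assume (A1), $2\le s\le d$ and $\tau<2$. With probability at least
$1-d^se^{-2\gamma^2n}$, every set of size at most $s$ is linked to itself, and among
any $k_0$ such sets there are two that are linked.
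\end{lem}

For $\tau<2$, then, the support of each row of $\Omega$ is often present in full. The
entry $\omega_{lm}$ turns out to be hard to estimate only when rows $l$ and $m$ each
have two plausible supports, and no two of these four sets are linked. Since
$k_0\le4$ exactly when $\tau<3/2$, the lemma excludes this below $3/2$.

\subsection{Upper Bounds}

Assign each subject to subsample 1 or 2 by an independent fair coin. For a frequent
set $U$ and vectors $u,v$ supported on $U$, let $\langle u,v\rangle_{j,U}$ be the
usual centered, unbiased sample covariance of $u^\top X_i$ and $v^\top X_i$ over the
subjects of $n(U)$ in subsample $j$. Let $\|\cdot\|_{j,U}$ be the associated norm. For
a sufficiently large $c_1$, put
\[
\eps=c_1\sqrt{s\log d/n},\qquad \eta=c_1\sqrt{\log d/n}.
\]

\noindent\emph{Step 1: a short list for each row.}
A candidate for row $l$ is a pair $(S,u)$, where $l\in S$, $|S|\le s$, and $u$ is
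supported on $S$ with $u_l=1$. It is \emph{admissible} if, for every $S'$ linked to $S$
and with $U=S\cup S'$,
\begin{equation}\label{adm}
|\langle u,h\rangle_{1,U}|\le2\eps\,\|u\|_{1,U}\|h\|_{1,U}
\quad\text{for all $h$ supported on }U\setminus\{l\}.
\end{equation}
Let $\cL_l$ be a maximal collection of admissible candidates whose sets are pairwise
unlinked. It is chosen using only the patterns and subsample 1.

\medskip
\noindent\emph{Step 2: pruning.}
For $(S,u)\in\cL_l$, let $\hat v(u)=\|u\|_{2,S}^2$. Retain the candidate if
\begin{equation}\label{keep}
\hat v(u)\le(1+20\eps^2)\,\frac{1+\eta}{1-\eta}\,\min_{\cL_l}\hat v ,
\end{equation}
and attach to it the vector $w=u/\hat v(u)$.

\medskip
\noindent\emph{Step 3: the entries.}
If a retained candidate $(S,u)$ for $l$ is linked to a retained candidate $(S',u')$ for
$m$, with attached vectors $w$ and $w'$, set
\begin{equation}\label{debias}
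\hat\omega_{lm}=w_m+w'_l-\langle w,w'\rangle_{2,S\cup S'} .
\end{equation}
Otherwise, label the two rows so that $l$ has no more retained candidates than $m$,
and set $\hat\omega_{lm}=w_m$ for one of the retained candidates for $l$.

\medskip
Choices are made by any fixed measurable rule, and the estimator is zero if a step is
undefined. The test (\ref{adm}) is modeled on the support test of Misra, Vuffray and
Lokhov (2020), and (\ref{debias}) is the bias correction of Jankov\'a and van de Geer
(2015). Keeping a short list that contains one good answer is familiar from
list-decodable learning (Charikar, Steinhardt and Valiant, 2017). Here the list means
that unlinked supports are compared only a bounded number of times per row. The
procedure searches over supports, and we make no claim of computational efficiency.

\begin{thm}\label{upper}
Assume (\ref{model}), (A1) and (A2), with $4\le s\le d$, $\tau<2$ and
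$n\ge c_0s\log d$. With probability at least $1-1/d$,
\[
\max_{l,m}\frac{|\hat\omega_{lm}-\omega_{lm}|}{\sqrt{\omega_{ll}\omega_{mm}}}
\lesssim
\begin{cases}
\rho, & \tau<1,\\
\sqrt{s\log d/n}, & 1\le\tau<3/2,\\
\sqrt\rho, & 3/2\le\tau<2.
\end{cases}
\]
\end{thm}

Neither the estimator nor this bound involves $K$ or the variances. The upper bounds
of Theorem \ref{main} follow because $\omega_{ll}\le K$.

\subsection{Lower Bounds}

\begin{thm}\label{lower}
Let $s\ge4$, $d\ge s^6$ and $n\ge s\log d$. Then
\begin{enumerate}
\item[(i)] $\cR\gtrsim K\rho$ for every $\tau$;
\item[(ii)] $\cR\gtrsim K(\log d/n)^{1/4}$ if $\tau\ge3/2$;
\item[(iii)] $\cR\gtrsim K\sqrt{s\log d/n}$ if $3/2<\tau<2$;
\item[(iv)] $\cR\ge K/20$ if $\tau\ge2$.
\end{enumerate}
Each bound holds even if $\mu=0$ and the patterns are identically distributed with a
known law.
\end{thm}

Parts (ii) and (iii) together give $\cR\gtrsim K\sqrt\rho$. In both parts, the hard
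problem is to decide whether a partial correlation is zero.

\subsection{Bounded Variances}

Let $\cR_V$ be the minimax error over those $\Omega\in\cU(s,K)$ for which
$\max_l\sigma_{ll}\le V$. The next result makes the constant in the entrywise bound of
KDP explicit, and shows that its order is optimal beyond the second threshold.

\begin{thm}\label{bounded}
Fix $s\ge4$ and $\delta$, and let all constants depend on them. If $d\ge s^6$,
$n\ge c_0\log d$ and $KV\ge2s$, then
\[
\cR_V\lesssim\min\Big\{K,\ K^2V\sqrt{\log d/n}\Big\},
\]
where the second term is attained by the suitably tuned estimator of KDP. If
$\tau\ge2$, the reverse inequality also holds.
\end{thm}

\begin{rem}\rm
By this upper bound, for fixed $s$ and $\delta$ a fourth root rate can occur only if
$KV\gtrsim(n/\log d)^{1/4}$. The examples for Theorem \ref{lower}(ii) must therefore
have variances that grow with $n/\log d$. We do not determine the smallest variances
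for which they exist.
\end{rem}

\section{An Example with Four Blocks}\label{example}

We now describe the source of the fourth root. For $0<\kappa\le1/2$, let
\[
Q=\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix},\qquad
a_1=\binom10,\quad a_2=\binom01,\quad a_3=\binom1\kappa,\quad a_4=\binom\kappa1 .
\]
The variables are a pair $X=(X_1,X_2)^\top$ and four blocks $Y_j\in\R^{b_j}$, where
$b_1=b_2=s-1$ and $b_3=b_4=s-2$. Let $\xi,\zeta\sim N(0,I_2)$, and let $G_j$ be
standard Gaussian on the subspace $\mathbf 1^\perp$ of $\R^{b_j}$, all independent.
For a large number $L$, define
\begin{equation}\label{blocks}
\binom{Z_1}{Z_2}=L\xi,\qquad \binom{Z_3}{Z_4}=LQ\xi+\frac{\zeta}{L},\qquad
Y_j=\frac{Z_j}{b_j}\mathbf 1+L^2G_j .
\end{equation}
The vector $(Y_1,\dots,Y_4)$ is nondegenerate, and $Z_j$ is the sum of block $j$. As in
additive secret sharing, this sum is concealed once one coordinate of the block is
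absent. With $e$ independent of the blocks, consider the hypotheses
\[
\begin{array}{lll}
H_0: & X=(Z_1,Z_2)^\top+e, & e\sim N(0,I_2),\\[2pt]
H_1: & X=Q^{-1}(Z_3,Z_4)^\top+e, & e\sim N(0,Q^{-1}).
\end{array}
\]
In the quadratic form of the joint precision matrix, the terms that involve $X$ are,
respectively,
\[
X^\top X-2X_1Z_1-2X_2Z_2\qquad\text{and}\qquad X^\top QX-2X_1Z_3-2X_2Z_4 .
\]
Thus $\omega_{12}=0$ under $H_0$ and $\omega_{12}=\kappa$ under $H_1$. Under both
hypotheses, the rows of $X_1$ and $X_2$ have $s$ nonzero entries. The other rows are
made sparse by Lemma \ref{split} below.

There are six types of pattern. Type $j\le4$ keeps $X$ and block $j$, and deletes one
uniformly chosen coordinate from each of the other three blocks. Type 5 deletes only
$X_2$, and type 6 deletes only $X_1$. Put $F_j=a_j^\top X-Z_j$ for $j\le4$, and let
$F_5=F_1$ and $F_6=F_2$, so that $F_j$ is observed under type $j$.

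\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Type $j$ & Probability of each &
\multicolumn{2}{c|}{$\lim_{L\to\infty}\operatorname{Var}(F_j)$}\\
 & & under $H_0$ & under $H_1$\\ \hline
1, 2 & $(s-3)/(4s)$ & $1$ & $1/(1-\kappa^2)$\\
3, 4 & $1/4$ & $1+\kappa^2$ & $1$\\
5, 6 & $3/(4s)$ & $1$ & $1/(1-\kappa^2)$\\ \hline
\end{tabular}
\end{center}

The probabilities sum to one. Every coordinate is absent with probability $3/(4s)$,
because
\[
\frac1{s-1}\Big(\frac{s-3}{4s}+\frac12\Big)
=\frac1{s-2}\Big(\frac{s-3}{2s}+\frac14\Big)=\frac3{4s}.
\]
Hence (A1) holds whenever $\tau\ge3/2$.

\begin{lem}\label{limit}
For each pattern of type $j$, there is an invertible linear transformation of the
observed vector, the same under $H_0$ and $H_1$, whose law converges in total variation
as $L\to\infty$. The first coordinate of the limit is centered normal with the
tabulated variance. The remaining coordinates are independent of the first, and have
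the same joint law under both hypotheses.
\end{lem}

A change of size $\kappa$ in the precision matrix thus reaches the data only as a
change of order $\kappa^2$ in one variance.

\section{Appendix}

\subsection{Proofs of the Upper Bounds}

We use two standard inequalities. The first is due to Hoeffding (1963): an average of
$N$ independent variables with values in $[0,1]$ falls below its mean by more than $t$
with probability at most $e^{-2Nt^2}$. The second follows by whitening from the bounds
on the singular values of a Gaussian matrix in Davidson and Szarek (2001,
Theorem II.13).

\begin{lem}\label{wishart}
Let $\hat\Gamma$ be the unbiased sample covariance of $N+1$ independent
$N(\mu,\Gamma)$ vectors in $\R^r$. Let $a=(\sqrt r+\sqrt{2t})/\sqrt N\le1$. With
probability at least $1-2e^{-t}$, for all $u,v\in\R^r$,
\[
|u^\top(\hat\Gamma-\Gamma)v|\le3a\,(u^\top\Gamma u)^{1/2}(v^\top\Gamma v)^{1/2}.
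\]
\end{lem}

\noindent{\bf Proof of Lemma \ref{link}.}
Let $|S|=s$. If $S\not\subseteq A_i$, then at least $s-1$ of the $\binom s2$ pairs in
$S$ are not contained in $A_i$. By (A1),
\[
\frac1n\sum_iP(S\not\subseteq A_i)\le\binom s2\frac{1-\delta}{s-1}=\frac\tau2 .
\]
By Hoeffding's inequality and a union bound, with the stated probability
$|n(S)|\ge(\theta-\gamma)n$ for all sets of size $s$, and hence for all smaller sets.
Since $\gamma<\theta/k_0\le\theta/2$, each such set is linked to itself. If
$S_1,\dots,S_{k_0}$ were pairwise unlinked, Bonferroni's inequality would give
\[
1\ge\frac1n\Big|\bigcup_jn(S_j)\Big|\ge k_0(\theta-\gamma)-\binom{k_0}2\gamma
>k_0\theta-k_0^2\gamma=1,
\]
which is impossible. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{upper}.}
Write $\langle u,v\rangle=u^\top\Sigma v$, with norm $\|\cdot\|$, and let $\omega_l$ be
column $l$ of $\Omega$. Then
\begin{equation}\label{dual}
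\langle\omega_l,v\rangle=v_l\ \text{ for all }v,\qquad
\langle\omega_l,\omega_m\rangle=\omega_{lm}.
\end{equation}
Choose first $c_1$ and then $c_0$ large, so that $\eps,\eta\le1/10$ and each of the
following three requirements adds at most $1/(3d)$ to the probability of failure.

\begin{enumerate}
\item[(E0)] The conclusion of Lemma \ref{link} holds, and for each frequent $U$ with
$|U|\le2s$, both subsamples contain at least $\gamma n/3$ subjects of $n(U)$. The
second part fails with probability at most $2d^{2s}e^{-\gamma n/18}$, by Hoeffding's
inequality.

\item[(E1)] For each such $U$ and all $u,v$ supported on $U$,
\[
|\langle u,v\rangle_{1,U}-\langle u,v\rangle|\le\eps\|u\|\|v\|.
\]
Here we condition on the patterns and coins, and apply Lemma \ref{wishart} with
$r\le2s$ and $t=\log(6d^{2s+1})$.

\item[(E2)] For all linked, possibly equal, members $(S,u)$ and $(S',u')$ of
$\bigcup_l\cL_l$,
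\[
|\langle u,u'\rangle_{2,S\cup S'}-\langle u,u'\rangle|\le\eta\|u\|\|u'\|.
\]
On (E0) each list has fewer than $k_0$ members, so there are at most $(k_0d)^2$ pairs.
We condition also on subsample 1, and apply Lemma \ref{wishart} to
$(u^\top X_i,u'^\top X_i)$ with $r=2$ and $t=\log(6k_0^2d^3)$.
\end{enumerate}
The rest of the proof is deterministic on these events.

\medskip
\noindent\emph{Each list has an accurate member.}
Fix $l$, and let $u^*=\omega_l/\omega_{ll}$, with support $S^*$. For a candidate
$(S,u)$, put $\phi(u)=\omega_{ll}\|u-u^*\|^2$. By (\ref{dual}), $u^*$ is orthogonal to
every $h$ with $h_l=0$. Hence
\begin{equation}\label{pyth}
\omega_{ll}\|u\|^2=1+\phi(u).
\end{equation}
The same orthogonality and (E1) show that $(S^*,u^*)$ is admissible, since
$\eps/(1-\eps)\le2\eps$. As $\cL_l$ is maximal and $S^*$ is linked to itself, some
$(S,u)\in\cL_l$ is linked to $S^*$. Apply (\ref{adm}) and (E1) with $U=S\cup S^*$ and
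$h=u-u^*$ to obtain
\[
\|h\|^2=\langle u,h\rangle\le\{2\eps(1+\eps)+\eps\}\|u\|\|h\|\le4\eps\|u\|\|h\| .
\]
Thus $\phi(u)\le16\eps^2(1+\phi(u))$, and so $\phi(u)\le20\eps^2$. We call this
member accurate.

\medskip
\noindent\emph{The effect of pruning.}
By (\ref{pyth}) and (E2), every member of $\cL_l$ satisfies
\[
(1-\eta)(1+\phi(u))\le\omega_{ll}\hat v(u)\le(1+\eta)(1+\phi(u)).
\]
The accurate member therefore satisfies (\ref{keep}) and is retained. Moreover, every
retained member satisfies
\[
1+\phi(u)\le(1+20\eps^2)^2\Big(\frac{1+\eta}{1-\eta}\Big)^2,
\qquad\text{so that}\qquad\phi(u)\lesssim\rho .
\]
For its attached vector we obtain
\begin{equation}\label{col}
\frac{\|w-\omega_l\|}{\sqrt{\omega_{ll}}}
\le\frac{\sqrt{\phi(u)}}{\omega_{ll}\hat v(u)}
+\Big|\frac1{\omega_{ll}\hat v(u)}-1\Big|
\lesssim\sqrt{\phi(u)}+\eta\lesssim\sqrt\rho .
\end{equation}

\noindent\emph{The entries.}
Suppose first that (\ref{debias}) is used. By (\ref{dual}),
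\[
w_m+w'_l-\langle w,w'\rangle=\omega_{lm}-\langle w-\omega_l,\,w'-\omega_m\rangle .
\]
Together with (\ref{col}) and (E2), this gives
$|\hat\omega_{lm}-\omega_{lm}|\lesssim\rho\sqrt{\omega_{ll}\omega_{mm}}$. That
suffices for all three claims, because $\rho\lesssim\sqrt{s\log d/n}\le\sqrt\rho$.

Otherwise the retained candidates for $l$ and $m$, taken together, are pairwise
unlinked. Each row has at least one, and by (E0) their total number is at most
$k_0-1$. By (\ref{dual}) and (\ref{col}),
\[
|\hat\omega_{lm}-\omega_{lm}|=|\langle w-\omega_l,\omega_m\rangle|
\lesssim\big(\sqrt{\phi(u)}+\eta\big)\sqrt{\omega_{ll}\omega_{mm}} .
\]
If $\tau<1$, then $k_0=2$ and this case cannot occur. If $\tau<3/2$, there are at most
three candidates in all. Row $l$ then has only one, which must be its accurate member,
so $\phi(u)\le20\eps^2$. For the remaining values of $\tau$, use
$\phi(u)\lesssim\rho$. \hfill$\Box$

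\subsection{Proofs of the Lower Bounds}

In this subsection $s\ge4$, $d\ge s^6$ and $n\ge s\log d$. Put
$D=\lfloor\sqrt d\rfloor\ge s^3$. We write $P_0$ for the law of the data under a null
hypothesis, and $\bar P$ for the uniform mixture of its laws under finitely many
alternatives.

The first lemma shows that only the rows of interest need to be sparse. It replaces
every other variable by a chain of strongly coupled copies. This is a Gaussian version
of the usual degree reduction by copying variables (see, for example, Papadimitriou and
Yannakakis, 1991).

\begin{lem}\label{split}
Let $p\le D$ and $T\subseteq[p]$. Let $\Omega^0,\dots,\Omega^N$ be positive definite
$p\times p$ matrices, whose rows in $T$ have at most $s$ nonzero entries, with
$\|\Omega^\nu_{TT}\|_{L_1}\le4$. Suppose that
$\|\Omega^\nu_{TT}-\Omega^0_{TT}\|_\infty\ge\kappa$ for all $\nu\ge1$. Take $\mu=0$
and a common pattern law on $[p]$ that satisfies (A1). If
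$\mathrm{TV}(P_0,\bar P)<1/2$, then $\cR\ge K\kappa/10$.
\end{lem}

\noindent{\bf Proof.}
Keep one coordinate $x_l$ for each $l\in T$, and introduce $p$ coordinates
$x_{l,1},\dots,x_{l,p}$ for each $l\notin T$. For $l\in T$, read $x_{l,m}$ as $x_l$.
Define
\[
q^\nu_M(x)=\sum_{l,m=1}^p\omega^\nu_{lm}\,x_{l,m}x_{m,l}
+M^2\sum_{l\notin T}\sum_{m<p}(x_{l,m+1}-x_{l,m})^2 .
\]
In the matrix of this form, the $T\times T$ block is $\Omega^\nu_{TT}$, and each row in
$T$ has as many nonzero entries as before. The row of a copy $x_{l,m}$ involves only
$x_{l,m}$, $x_{l,m\pm1}$ and $x_{m,l}$, so it has at most $4\le s$ nonzero entries.

Use the coordinates $y_l=x_{l,1}$ for $l\in[p]$, and $z_{l,m}=M(x_{l,m+1}-x_{l,m})$
for $l\notin T$. In these coordinates the matrix of $q^\nu_M$ tends to
$\Omega^\nu\oplus I$ as $M\to\infty$. It is therefore a precision matrix for large
$M$, and the law of $(y,z)$ tends in total variation to
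$N(0,(\Omega^\nu)^{-1})\otimes N(0,I)$.

Declare all copies of $l$ present exactly when $l$ is present. This preserves (A1).
Under a pattern $A$, the observation is equivalent to $y_A$ together with
$(z_{l,\cdot})_{l\in A\setminus T}$. In the limit it is the original observation
together with independent noise. Since $n$ and $N$ are finite, the inequality
$\mathrm{TV}(P_0,\bar P)<1/2$ persists for a sufficiently large $M$, which we now fix.

Next multiply all the copies by a common large constant. This preserves the total
variation distance, the sparsity and the $T\times T$ block, and it makes every other
entry of the precision matrices arbitrarily small. All absolute row sums are then at
most 5. There are at most $p^2\le d$ coordinates, and we add independent standard normal
coordinates, always present, to reach $d$. Finally, multiply the precision matrices by
$K/5$.

The resulting matrices lie in $\cU(s,K)$, and each alternative is at distance at least
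$K\kappa/5$ from the null. An estimator with error at most $t<K\kappa/10$, with
probability at least $3/4$, would give a test of $P_0$ against $\bar P$ whose two error
probabilities sum to at most $1/2$. This contradicts $\mathrm{TV}(P_0,\bar P)<1/2$.
\hfill$\Box$

\bigskip
The next lemma collects two standard second moment calculations. For the second, compare
Ingster, Tsybakov and Verzelen (2010) and Ren et al. (2015).

\begin{lem}\label{test}
Suppose each of $n$ i.i.d.\ observations consists of a pattern, with the same law under
all hypotheses, and a vector that is centered Gaussian given the pattern. Then
$\mathrm{TV}(P_0,\bar P)<1/2$ in each of the following cases.
\begin{enumerate}
\item[(a)] The vector has $N\ge2$ independent coordinates. Alternative $\nu\in[N]$
multiplies the variance of coordinate $\nu$ by $1+x$. Here $x$ may depend on the
pattern, and $x^2\le\min\{1/4,\log N/n\}$.
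\item[(b)] The vector is $(F,W)$, where $W\sim N(0,I_r)$ and $r=D-4s$. For some
$1\le k\le s$, let $g=k\log D/(24n)$. The alternatives are indexed by the vectors
$\beta\in\R^r$ with $k$ entries equal to $\sqrt{g/k}$ and the others zero. On a fixed
set of patterns, $F\mid W\sim N(0,1+g)$ under the null and
$F\mid W\sim N(\beta^\top W,1)$ under $\beta$. On the other patterns, the law of
$(F,W)$ does not depend on the hypothesis.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.}
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, it suffices to show that
$\chi^2(\bar P,P_0)<1$. Let $f_\Delta$ be the density of $N(0,I+\Delta)$. If $\Delta$
and $\Delta'$ have spectral norm less than one, Gaussian integration gives
\begin{equation}\label{chi}
\int f_\Delta f_{\Delta'}/f_0=\det(I-\Delta\Delta')^{-1/2}.
\end{equation}
We apply this to one observation, given its pattern, after standardizing under the
null.

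In case (a), the integral equals one for two different alternatives. For two equal ones
it is $(1-x^2)^{-1/2}\le e^{x^2}\le N^{1/n}$. Hence $\chi^2\le(N-1)/N<1$.

In case (b), let $J$ be the size of the intersection of the supports of $\beta$ and
$\beta'$. Since $g\le1/2$, the integral is at most
\[
\Big(1-\frac{\beta^\top\beta'}{1+g}\Big)^{-1}\le e^{2gJ/k}.
\]
For independent uniform supports, $E\binom Jj\le\binom kj(k/r)^j$, so
$Et^J\le\exp(k^2t/r)$ for $t\ge1$. Now $k^2\le D^{2/3}$, $r\ge3D/4$ and $D\ge64$.
Therefore
\[
1+\chi^2\le E\,D^{J/12}\le\exp\big(\tfrac43D^{-1/4}\big)<2 .
\]
This completes the proof. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{limit}.}
Under either hypothesis,
\[
X=L\xi+e+O(L^{-1}),\qquad Z_j=L\,a_j^\top\xi+O(L^{-1}),
\]
where the remainders are measured in mean square. So $F_j\to a_j^\top e$ for $j\le4$.
The variance of this limit is $a_j^\top a_j$ under $H_0$ and $a_j^\top Q^{-1}a_j$ under
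$H_1$, which gives the table.

Consider a pattern of type $j\le4$. Observing the full block $Y_j$ is equivalent to
observing $(Z_j,G_j)$. For $j'\ne j$, write $Y_{j'}^-$ and $G_{j'}^-$ for the
restrictions to the present coordinates. An invertible linear transformation of the
observation is
\[
\big(F_j,\ X/L,\ G_j,\ (Y^-_{j'}/L^2)_{j'\ne j}\big)
\ \longrightarrow\
\big(a_j^\top e,\ \xi,\ G_j,\ (G^-_{j'})_{j'\ne j}\big).
\]
Here $G_j$ is written in an orthonormal basis of $\mathbf 1^\perp$. The listed parts of
the limit are independent. They are nondegenerate, because the covariance of
$G_{j'}^-$ has smallest eigenvalue $1/b_{j'}$.

For type 5, use
$(F_1,\xi,\zeta,G_1,\dots,G_4)\to(e_1,\xi,\zeta,G_1,\dots,G_4)$, and treat type 6 in
the same way. In every case the covariance matrices of centered Gaussian vectors
converge to a nonsingular limit, which implies convergence in total variation. Only the
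law of $e$ depends on the hypothesis. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{lower}.}
In each part we verify the hypotheses of Lemma \ref{split}.

\medskip
(i) Use complete data. First take $D$ independent standard normal coordinates and
$T=[D]$. Let alternative $\nu$ change variance $\nu$ to $1+x$, where
$x=\frac12\sqrt{\log D/n}$. Lemma \ref{test}(a) applies, and the precision matrices
differ by $x/(1+x)$. Thus $\cR\gtrsim K\sqrt{\log d/n}$.

Next take the vector $(F,W)$ of Lemma \ref{test}(b), with $k=s-1$, and let $T$ consist
of the coordinate $F$. Its row has at most $s$ nonzero entries. Its diagonal entry is
$1/(1+g)$ under the null and $1$ under each alternative. Thus
$\cR\gtrsim Ks\log d/n$.

\medskip
(ii) Let $N=\lfloor D/(4s)\rfloor$. Then $N\ge\lfloor D^{1/3}\rfloor\ge4$, so
$\log N\asymp\log d$. Take $N$ independent copies of the example of Section
\ref{example}, with
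\[
\kappa=\tfrac12(\log N/n)^{1/4}.
\]
Each copy has $4s-4$ coordinates, so $p\le D$. Within a subject, use the same pattern in
every copy. Each coordinate is absent with probability $3/(4s)$, so (A1) holds.

Under the null all copies follow $H_0$. Under alternative $\nu$, copy $\nu$ follows
$H_1$ instead. Let $T$ consist of the $2N$ coordinates of the pairs $X$. These rows have
$s$ nonzero entries, and $\Omega_{TT}$ is block diagonal with blocks $I_2$ or $Q$. The
separation is $\kappa$.

By Lemma \ref{limit}, as $L\to\infty$ the experiment tends, apart from independent
noise, to that of Lemma \ref{test}(a), with $1+x$ equal to $1/(1-\kappa^2)$ or
$1/(1+\kappa^2)$. In both cases $|x|\le2\kappa^2=\frac12\sqrt{\log N/n}$. Hence
$\mathrm{TV}(P_0,\bar P)<1/2$ for a sufficiently large finite $L$, and
$\cR\ge K\kappa/10$.

\medskip
(iii) Put $\alpha=1-3/(2\tau)>0$. If $s<6/\alpha$, the claim follows from (ii).
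Otherwise let
\[
b=\Big\lceil\frac{3s}{2\tau}\Big\rceil,\qquad k=s-b-2\ge\frac{\alpha s}2,\qquad
g=\frac{k\log D}{24n},\qquad \kappa^2=\frac g{2+g}.
\]
Note that $(1+\kappa^2)/(1-\kappa^2)=1+g$. We shorten the blocks, and use the entries
saved in each row to remove even the second order change in the variances.

Take one pair $X$, four blocks of size $b$, and a vector $W\sim N(0,I_r)$ independent
of $\xi,\zeta,e$ and the $G_j$, where $r=D-4s$. Then $p=2+4b+r\le D$. Use only the
patterns of types 1 to 4, each type with probability $1/4$, and let $W$ always be
present. Each coordinate is absent with probability at most $3/(4b)\le\tau/(2s)$, so
(A1) holds.

Under the null, the blocks are given by (\ref{blocks}), and
\[
X=Q^{-1}(Z_3,Z_4)^\top+e,\qquad e\sim N\big(0,(1+\kappa^2)Q^{-1}\big).
\]
Under the alternative $\beta$ of Lemma \ref{test}(b), replace the first equation of
(\ref{blocks}) by $(Z_1,Z_2)^\top=L\xi-(\beta^\top W)\mathbf 1$, keep the other two,
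and set
\[
X=(Z_1,Z_2)^\top+(\beta^\top W)\mathbf 1+e,\qquad e\sim N(0,I_2).
\]
All these laws are nondegenerate. Let $T$ consist of $X_1$ and $X_2$. Their rows have
$b+2\le s$ nonzero entries under the null, and $1+b+k\le s$ under each alternative.
The block $\Omega_{TT}$ is $Q/(1+\kappa^2)$ under the null and $I_2$ otherwise, so the
separation is at least $\kappa/2$.

Under every hypothesis we still have $X=L\xi+e+O(L^{-1})$ and $Z_j=O(L)$. Apply the
transformation in the proof of Lemma \ref{limit}, with $W$ appended. In the limit it
leaves $(F_j,W)$ and independent noise whose law does not depend on the hypothesis. The
limiting conditional laws of $F_j$ given $W$ are
\[
\begin{array}{c|cc}
 & \text{null} & \text{alternative }\beta\\ \hline
j=1,2 & N(0,1+g) & N(\beta^\top W,1)\\
j=3,4 & N(0,1+\kappa^2) & N(0,1+\kappa^2).
\end{array}
\]
This is the experiment of Lemma \ref{test}(b). Taking $L$ large gives
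$\cR\ge K\kappa/20\gtrsim K\sqrt{s\log d/n}$.

\medskip
(iv) Take $s$ coordinates with precision matrix
\begin{equation}\label{clique}
t\,\mathbf 1\mathbf 1^\top+v^{-1}I_s,\qquad t\in\{1,1+\kappa\},\quad
0<\kappa\le\tfrac12,\quad v\ge1,
\end{equation}
and delete one uniformly chosen coordinate. By the Schur complement formula, the
observed coordinates have precision matrix
$v^{-1}(I_{s-1}+\psi_t\mathbf 1\mathbf 1^\top)$, where $\psi_t=tv/(1+tv)$. Their
projection on $\mathbf 1^\perp$ is independent of their sum, and its law does not depend
on $t$. Changing $t$ from $1$ to $1+\kappa$ multiplies the variance of the sum by
$1+x$, where
\begin{equation}\label{xbound}
|x|=\frac{(s-1)(\psi_{1+\kappa}-\psi_1)}{1+(s-1)\psi_{1+\kappa}}
\le\frac{\psi_{1+\kappa}-\psi_1}{\psi_{1+\kappa}}
=\frac{\kappa}{(1+\kappa)(1+v)}\le\frac\kappa v .
\end{equation}
Take $N$ independent copies. Let $t=1$ in all of them under the null, and let
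$t=1+\kappa$ in copy $\nu$ under alternative $\nu$. Every coordinate is absent with
probability $1/s$, so (A1) holds for $\tau\ge2$.

Now choose $N=2$, $\kappa=1/2$ and $v=\sqrt n$, and let $T$ contain two coordinates of
each copy. Then $\|\Omega_{TT}\|_{L_1}\le4$, and Lemmas \ref{test}(a) and \ref{split}
give $\cR\ge K/20$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{bounded}.}
For the lower bound, use $N=\lfloor d/s\rfloor$ copies of (\ref{clique}), padded with
independent standard normal coordinates that are always present. Take
\[
v=\frac{KV}{2s}\ge1,\qquad \kappa=\min\Big\{\frac12,\ v\sqrt{\log N/n}\Big\}.
\]
Every row has at most $s$ nonzero entries and absolute sum at most $2s$, and every
variance is at most $v$. After multiplication by $K/(2s)$, the precision matrices lie in
$\cU(s,K)$ and the variances are at most $V$. By (\ref{xbound}) and Lemma
\ref{test}(a), $\mathrm{TV}(P_0,\bar P)<1/2$. The testing argument that ends the proof
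of Lemma \ref{split} gives $\cR_V\ge K\kappa/(4s)$, as required.

The upper bound is the argument of Cai, Liu and Luo (2011) with the constants kept. Let
$\hat\Sigma$ be the matrix of pairwise sample covariances of KDP. By their Lemma 3.1,
applied to $X/\sqrt V$ (see also Cai and Zhang, 2016, Lemma 2.1), with probability at
least $3/4$,
\[
\|\hat\Sigma-\Sigma\|_\infty\le\lambda/K,\qquad\text{where }
\lambda=c_1KV\sqrt{\log d/n}.
\]
Let $\hat\Omega_1$ minimize the sum of the absolute entries subject to
$\|\hat\Sigma\hat\Omega_1-I\|_\infty\le\lambda$. On the event above $\Omega$ is
feasible. The program separates over columns, so each column of $\hat\Omega_1$ has
$\ell_1$ norm at most $K$. The identity
\[
\hat\Omega_1-\Omega=\Omega(\hat\Sigma\hat\Omega_1-I)
-\Omega(\hat\Sigma-\Sigma)\hat\Omega_1
\]
now gives $\|\hat\Omega_1-\Omega\|_\infty\le2K\lambda$, and symmetrization preserves
this bound. The zero estimator gives the bound $K$. \hfill$\Box$

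\section*{References}

\begin{enumerate}
\itemsep 0pt
\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach
to sparse precision matrix estimation. {\it J. Amer. Statist. Assoc.} {\bf106},
594--607.
\item Cai, T. T. and Zhang, A. (2016). Minimax rate-optimal estimation of
high-dimensional covariance matrices with incomplete data. {\it J. Multivariate Anal.}
{\bf150}, 55--74.
\item Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data.
{\it Proc. 49th ACM Symposium on Theory of Computing}.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices
and Banach spaces. {\it Handbook of the Geometry of Banach Spaces} {\bf1}, 317--366.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. {\it J. Amer. Statist. Assoc.} {\bf58}, 13--30.
\item Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in
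sparse regression. {\it Electron. J. Stat.} {\bf4}, 1476--1526.
\item Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for
high-dimensional inverse covariance estimation. {\it Electron. J. Stat.} {\bf9},
1205--1229.
\item Kaul, A., Davidov, O. and Peddada, S. D. (2016). Analysis of high dimensional
compositional data containing structural zeros with applications to microbiome data.
arXiv:1605.06193.
\item Kolar, M. and Xing, E. P. (2012). Estimating sparse precision matrices from data
with missing values. {\it Proc. 29th International Conference on Machine Learning}.
\item Loh, P. and Wainwright, M. J. (2012). High-dimensional regression with noisy and
missing data: provable guarantees with nonconvexity. {\it Ann. Statist.} {\bf40},
1637--1664.
\item Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal
learning of Gaussian graphical models. {\it Proc. 33rd Conference on Learning Theory}.
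arXiv:1703.04886.
\item Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and
complexity classes. {\it J. Comput. System Sci.} {\bf43}, 425--440.
\item Park, S., Wang, X. and Lim, J. (2021). Estimating high-dimensional covariance and
precision matrices under general missing dependence. {\it Electron. J. Stat.} {\bf15}.
arXiv:2006.04632.
\item Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and
optimalities in estimation of large Gaussian graphical models. {\it Ann. Statist.}
{\bf43}, 991--1026.
\item Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation
and confidence intervals for high-dimensional regression with missing covariates.
{\it J. Multivariate Anal.} {\bf174}. arXiv:1702.02686.
\item Zheng, L. and Allen, G. I. (2022). Graphical model inference with erosely measured
data. arXiv:2210.11625.
\end{enumerate}

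\end{document}
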